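# Small Frozen Ensembles Match Online Feature Updates for Label Shift Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

When class frequencies drift, the best feature extractor of a given architecture can drift with them. This is one argument for updating features online. We ask how many *frozen* extractors this ability is worth. Suppose the ratio of test to training frequency varies across classes by a factor of at most $\Gamma$. We compare $m$ frozen networks with an oracle that retrains one whole network for every label distribution.

For cross-entropy, $\lceil\Gamma\rceil$ frozen extractors with a calibrated head are always at least as good as the oracle, and fewer do not always suffice. A closed-form head that needs no calibration has excess loss decaying as $e^{-m/\Gamma}$. For 0-1 loss and $2\le\Gamma\le m$, the worst-case excess is $\Theta(\Gamma/m)$. The upper bound is independent of the number of classes and is attained by a voting rule that uses no labels. For general bounded losses, the slower rate $m^{-1/2}$ of standard boosting arguments cannot be improved. The upper bounds hold for every architecture and all class-conditional distributions.

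## 1 Introduction

A deployed classifier seldom meets the class frequencies it was trained on. A bird-song recognizer, for example, hears different species as the migration season advances, although each species sounds the same throughout. *Online label shift* (OLS) models this situation: the label marginal $q_t$ changes with time, the class-conditional distributions do not, and the learner sees only unlabeled test data.

The first OLS methods freeze a pretrained feature extractor and adapt its output weights or last layer [2, 3, 4]. Wu et al. [1] update the extractor as well, for three reasons:

1. The stream supplies more data.
2. The best extractor can depend on the label distribution.
3. The inputs may shift in other ways.

The second reason is the only one that remains under pure label shift with plentiful training data. A small network should spend its capacity on the species that are present now. The regret bounds of [1] do not measure this effect, because their comparator uses the learner's own features.

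We measure it by asking: **how many frozen extractors are as good as one extractor that is always perfectly up to date?** The answer depends sharply on the loss. The table gives the worst-case excess loss of the best ensemble of $m$ frozen networks, with $K$ classes. Parameter ranges for the lower bounds are in Theorem 5.

| Loss | Worst-case excess | Upper bound |
|---|---|---|
| Cross-entropy | at most $0$ if and only if $m\ge\Gamma$ | Theorem 2 |
| 0-1 | $\Theta(\min\{1,\Gamma/m\})$ | Theorem 3 |
| Arbitrary, in $[0,1]$ | $\Theta(\min\{1,\sqrt{\Gamma\log K/m}\})$ | Theorem 4 |

For example, when $\Gamma\le2$, one extra frozen extractor matches any amount of feature updating in cross-entropy. None of these bounds depends on the horizon or on the speed of the drift. Our main technical result is the 0-1 bound, which rests on a leave-one-out inequality for fractional allocations.

## 2 Problem Setting & Related Work

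Class $y\in[K]$ has input distribution $P_y$. The training marginal $q_0$ has positive entries. For a predictor $f$ and a marginal $q$, write
$$\ell(f;q)=\sum_y q(y)\,\mathbb E_{x\sim P_y}\ell(f(x),y),\qquad \ell_0(f)=\ell(f;q_0).$$
Put $w=q/q_0$. If $f$ outputs probabilities, its *reweighting* is $f^q_y=w_yf_y/\langle w,f\rangle$. All spaces are standard Borel and logarithms are natural.

**Size of the shift.** For $\Gamma>1$, let
$$\mathcal Q_\Gamma=\{q:\ \max_y w_y\le\Gamma\min_y w_y\}.$$
Since $\min_y w_y\le1\le\max_y w_y$, every $q\in\mathcal Q_\Gamma$ satisfies $q_0/\Gamma\le q\le\Gamma q_0$.

**The oracle.** An architecture is a set $\Phi$ of feature extractors together with a class $\mathcal F$ of models, each of which applies a head to some $\phi\in\Phi$. Define
$$\mathrm{OPT}(q)=\inf_{f\in\mathcal F}\ell(f;q).$$
Any method that deploys one model of $\mathcal F$ per step, including that of [1], has average loss at least $\frac1T\sum_t\mathrm{OPT}(q_t)$.

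**Frozen ensembles.** An ensemble of size $m$ consists of $m$ extractors from $\Phi$, chosen before the test stage and possibly at random. Given $q$, a head turns their outputs into a predictor $A_q$. The *price of freezing* is
$$\mathrm{Price}_m=\inf_{A}\ \sup_{q\in\mathcal Q_\Gamma}\ \big[\mathbb E\,\ell(A_q;q)-\mathrm{OPT}(q)\big].$$
To isolate the second reason above, we work with population losses. Under label shift, the training distribution determines all of them. The comparison is between $m$ frozen networks and one updated network, in the spirit of the Bulow–Klemperer theorem on extra bidders in auctions [14].

**Existing bounds.** We know of no earlier study of this quantity, but three lines of work bear on it.

- *Selecting a stored model.* The ROC convex hull [5] and the quantization of priors [6] reach excess $\varepsilon$ with $O(\varepsilon^{-(K-1)/2})$ models.
- *Boosting.* Multicalibration yields one predictor for many losses or target distributions [7, 8]. Its potential argument, specialized to our problem, needs of order $\Gamma\log K/\varepsilon^2$ members for 0-1 loss and $\Gamma\log K/\varepsilon$ for cross-entropy. For a class of algorithms built on multiaccuracy oracles, Casacuberta et al. [9] show that $\Omega(\varepsilon^{-2})$ calls are needed for absolute loss and $\Omega(\varepsilon^{-1})$ for squared loss.
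- *Binary ensembling.* For $K=2$, Gibbs and Tibshirani [10] combine $O(1/\varepsilon)$ models trained on a grid of thresholds.

For 0-1 loss we need $O(\Gamma/\varepsilon)$ members for any $K$, which improves the exponent of $\varepsilon$ whenever $K\ge4$. For cross-entropy we remove the dependence on $\varepsilon$ altogether.

## 3 Method

### 3.1 Three Principles of Ensemble Design

A design has to settle three questions. **Q1:** How should probabilities be combined? **Q2:** How should hard decisions be combined? **Q3:** For which marginals should the members be trained?

**Principle 1: turn a win under shift into progress on the training distribution.** Suppose a model $f$ beats the current ensemble $F$ when both are reweighted to $q$. Choose $0\le a<b$ with $a\le w_y\le b$ for all $y$. At each input, define the probability vector $G=\mathrm{Merge}(F,f,q)$ by
$$G_y\ \propto\ (b-w_y)F_y+\rho\,(w_y-a)f_y,\qquad \rho=\frac{\langle w,F\rangle}{\langle w,f\rangle}.\tag{1}$$
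We require both inner products to be positive, which is automatic if $a>0$ or the models have softmax outputs. If all the weights in (1) vanish, set $G=F$. For $q\in\mathcal Q_\Gamma$ we always take $a=\min_yw_y$ and $b=\Gamma a$.

**Proposition 1.** *For cross-entropy, if $\ell_0(F)$ and $\ell_0(f)$ are finite, then*
$$\ell(F^q;q)-\ell(f^q;q)\ \le\ (b-a)\,[\ell_0(F)-\ell_0(G)]-a\,[\ell_0(f)-\ell_0(F)].\tag{2}$$

The last bracket is the ensemble's lead over $f$ on the training distribution. The larger this lead, the more a successful challenger must add to it. Progress therefore compounds, which answers Q1.

**Principle 2: preserve the prior-weighted votes of each class.** Fix marginals $p_1,\dots,p_N$. An *allocation* is a nonnegative matrix $\pi$ with rows $i\in[N]$ and columns $y\in\{0,1,\dots,K\}$, whose rows sum to one. Column $0$ means "unused". With the convention $p_i(0)=1$, put
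$$u_y(\pi)=\sum_i p_i(y)\,\pi_{iy}.$$
Given a tally $\tau\in\mathbb R_{\ge0}^K$, consider the linear program
$$\text{maximize } u_0(\pi)\quad\text{subject to}\quad u_y(\pi)\ge\tau_y\ \text{ for all }y\in[K].\tag{3}$$
When it is feasible, let $\pi(\tau)$ be its optimal solution of least Euclidean norm.

Now let classifiers $h_1,\dots,h_m$ be trained for $p_1,\dots,p_m$, and let $q$ be a new marginal. Take $N=m+1$ and $p_N=q$. At input $x$, the rule $\mathrm{Vote}_q$ computes
$$\tau_y=\sum_{i\le m}p_i(y)\,\mathbb 1\{h_i(x)=y\}$$
and predicts $y$ with probability $\pi_{Ny}(\tau)$. With the remaining probability it predicts arbitrarily. The program is feasible, since the votes themselves form an allocation. In words, the rule reproduces every class's tally as cheaply as possible from all $m+1$ marginals, and reads off how the new marginal was used.

**Proposition 2 (Leave-one-out inequality).** *For any votes $v_1,\dots,v_N\in[K]$, let $\tau=\sum_ip_i(v_i)e_{v_i}$ and $\tau^{-i}=\tau-p_i(v_i)e_{v_i}$. Then, for every class $y$,*
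$$\sum_{i=1}^N p_i(y)\,\pi_{iy}(\tau^{-i})\ \ge\ \tau_y-\max_ip_i(y).$$

Thus, if every vote is replaced by its prediction from the other votes, each class loses at most one vote's worth in total. This answers Q2.

**Principle 3: train where the ensemble is weakest.** For cross-entropy, any marginal at which the ensemble is beaten will do. For 0-1 loss, we draw marginals from a distribution $\Lambda$ supported on the marginals that are worst for an ensemble drawn from $\Lambda$ itself. Such a fixed point always exists, which answers Q3.

### 3.2 Online Label Shift Adaptation with Frozen Ensembles

> **Algorithm 1 (OLS-FE).**
>
> **Require:** a pretrained model $f_0$, an OLS tracker of the marginal, and a tolerance $\varepsilon>0$ or a size $m$.
>
> **Training, cross-entropy.** Set $F=f_0$. While some $q\in\mathcal Q_\Gamma$ and $f\in\mathcal F$ satisfy $\ell(f^q;q)<\ell(F^q;q)-\varepsilon$, replace $F$ by $\mathrm{Merge}(F,f,q)$. Set $A_q=F^q$.
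>
> **Training, 0-1 loss.** Draw $p_1,\dots,p_m$ independently from $\Lambda$ and train one classifier for each. Set $A_q=\mathrm{Vote}_q$.
>
> **At time $t$.** Run the tracker with $f_0$ on past unlabeled batches to get $\hat q_t\in\mathcal Q_\Gamma$. Predict with $A_{\hat q_t}$.

Both heads use only the members' outputs and the marginals they were trained for. Neither has parameters to fit, and the test stage needs no stored training data.

### 3.3 Performance Guarantees

**Theorem 1 (Cross-entropy, closed-form head).** *Suppose $\mathcal F$ is closed under reweighting by positive vectors, as softmax networks with output biases are. Suppose $f_0$ minimizes $\ell_0$ over $\mathcal F$, with finite value $L_0$. Then Algorithm 1 stops after at most*
$$\Gamma\log(1+L_0/\varepsilon)$$
*merges, and its output satisfies $\ell(F^q;q)\le\mathrm{OPT}(q)+\varepsilon$ for all $q\in\mathcal Q_\Gamma$.*

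The count holds for any order of the challengers. If the loop is run during the test stage, this many feature updates are ever accepted, however long the stream. If classes may vanish and only $q\le\Gamma q_0$ is known, then (2) with $a=0$ and $b=\Gamma$ bounds the count by $\Gamma L_0/\varepsilon$ for softmax models.

The tolerance disappears when the head is calibrated, which is the ideal behind the retraining step of [1]. Write $H_q(Z)$ for the conditional entropy of the label given features $Z$ under marginal $q$, and put $H_0=H_{q_0}$. By Bayes' rule, $H_q(Z)$ is the cross-entropy of the training posterior given $Z$, reweighted to $q$. Starting from the empty tuple $Z_0$, choose
$$\phi_{j+1}\in\arg\min_{\phi\in\Phi}H_0(Z_j,\phi),\qquad Z_{j+1}=(Z_j,\phi_{j+1}).\tag{4}$$
We assume these minima are attained, as they are for weights of finite precision.

**Theorem 2 (Cross-entropy, calibrated head).** *For $m\ge2$ and every $q\in\mathcal Q_\Gamma$, with $a=\min_yw_y$,*
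$$H_q(Z_m)\ \le\ \mathrm{OPT}(q)+a\,\frac{\Gamma-m}{m-1}\,\big[H_0(Z_1)-H_0(Z_m)\big].$$
*In particular, $\mathrm{Price}_m\le0$ whenever $m\ge\Gamma$.*

**When can feature updates still help?** Wu et al. [1] obtain an improved guarantee when their updated model beats the pretrained one after both are reweighted by the true marginals. Against the frozen features $Z_{\lceil\Gamma\rceil}$, this never happens in cross-entropy on any path in $\mathcal Q_\Gamma$. Moreover, rule (4) does not look at any shifted distribution.

**Theorem 3 (0-1 loss).**

*(a) Let $(p_i,h_i)$, $i=1,\dots,m+1$, be exchangeable random pairs of a marginal and a classifier. Build $\mathrm{Vote}$ from the first $m$ pairs and put $q=p_{m+1}$. Then*
$$\mathbb E\,\ell(\mathrm{Vote}_q;q)\ \le\ \mathbb E\,\ell(h_{m+1};q)+\frac{\mathbb E\sum_y\max_ip_i(y)}{m+1}.$$

*(b) Let $\mathcal N$ be a finite set of marginals, with an arbitrary classifier $h_p$ for each $p\in\mathcal N$. There is a distribution $\Lambda$ on $\mathcal N$ such that $m$ independent draws give, for every $q\in\mathcal N$,*
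$$\mathbb E\,\ell(\mathrm{Vote}_q;q)\ \le\ \ell(h_q;q)+\frac{\sum_y\max_{p\in\mathcal N}p(y)}{m+1}.$$

*(c) $\mathrm{Price}_m\le\Gamma/(m+1)$. If $\mathcal Q_\Gamma$ is replaced by the whole simplex, the bound is $K/(m+1)$.*

**Must the members be well trained?** No. In part (a) they may come from any procedure, including nonconvex training on a finite sample. The ensemble nearly matches what the same procedure would have achieved on the new marginal. Classes may also vanish. On the shift patterns of [1], which move between the uniform marginal and a point mass, the numerator in (b) is below $2$.

The next bound is the standard potential argument, included for comparison.

**Theorem 4 (Bounded losses).** *For any set of predictions and any loss with values in $[0,1]$,*
$$\mathrm{Price}_m\le\sqrt{\frac{\Gamma\log K}{2(m+1)}}.$$

It remains to account for the unknown marginals. Let $V_T=\sum_{t\ge2}\|q_t-q_{t-1}\|_1$, and suppose the confusion matrix of $f_0$ is known and invertible. Baby et al. [4] show that the FLH-FTL tracker, projected onto a compact convex set containing the path, satisfies
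$$\frac1T\sum_t\mathbb E\|\hat q_t-q_t\|_2=\tilde O\big((V_T/T)^{1/3}+T^{-1/2}\big).\tag{5}$$
The constants depend on $K$ and on the least singular value of that matrix.

**Corollary 1.** *Take an ensemble from Theorems 1–4 whose expected excess is at most $\varepsilon$ throughout $\mathcal Q_\Gamma$. With this tracker, every path in $\mathcal Q_\Gamma$ fixed in advance satisfies*
$$\mathbb E\,\frac1T\sum_t\ell(A_{\hat q_t};q_t)\ \le\ \frac1T\sum_t\mathrm{OPT}(q_t)+\varepsilon+\tilde O\big((V_T/T)^{1/3}+T^{-1/2}\big).$$
*For cross-entropy, the constant also depends on $\Gamma/\min_yq_0(y)$.*

The last term has the same rate as in [1]. The comparator is now the best whole network at each step, and the learner never updates its features.

## 4 Lower Bounds

In the following instances, $\mathcal F$ contains every head on every extractor. The ensemble may be randomized and may also use any head.

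**Theorem 5.** *Each of the following holds for some instance.*

*(a) For cross-entropy and any $m<\Gamma$: $\ \mathrm{Price}_m>0$.*

*(b) For 0-1 loss, $\Gamma\ge2$ and $K=4m$:*
$$\mathrm{Price}_m\ge\frac{\Gamma}{4(\Gamma+2m-1)}.$$

*(c) For 0-1 loss, $\Gamma=2$, any $K\ge4$ and any $m$: $\ \mathrm{Price}_m\ge c_K\,m^{-1-1/(K-3)}$, where $c_K>0$ depends only on $K$.*

*(d) For $4\le\Gamma\le m$, $K\ge(250m)^4$ and a suitable $\{0,1\}$-valued loss:*
$$\mathrm{Price}_m\ge\frac1{48}\min\Big\{1,\sqrt{\frac{\Gamma\log K}{4m}}\Big\}.$$

**Does the rate $1/m$ require many classes?** Part (c) shows that it is nearly the right rate for moderate fixed $K$. For ten classes, the worst-case price lies between constant multiples of $m^{-8/7}$ and $m^{-1}$.

**Could a generic argument prove Theorem 3?** By part (d), no argument that uses only the boundedness of the loss can do so.

## 5 Conclusion and Future Work

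The dependence of the best extractor on the label distribution can be offset by a bounded amount of extra capacity. The cost is exactly $\lceil\Gamma\rceil$ extractors for cross-entropy, and of order $\Gamma/\varepsilon$ for 0-1 loss.

**Discussion and future work.** Our results do not address the other two reasons for feature updates in [1], namely extra data and generalized label shift, and we report no experiments. The calibrated head of Theorem 2 may be expensive to learn, which Theorem 1 avoids at a logarithmic cost. The distribution in Theorem 3(b) comes from a fixed point theorem, and we give no efficient way to compute it. Three questions remain open for 0-1 loss: the rate for deterministic ensembles, the exact exponent for fixed $K$, and the behavior as $\Gamma\to1$.

## A Further Related Work

**Ensembles under distribution shift.** Zhang and Bottou [11] find empirically that concatenated representations transfer well. Long-tailed recognition systems aggregate experts trained for different class priors [12]. Mansour et al. [13] combine source models for a target that is a mixture of the sources, and bound its loss by the source losses. Theorem 3 compares with a model trained for the target itself, and the target need not be such a mixture.

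**Origins of the techniques.** For $a=0$, rule (1) is a fractional form of the sleeping-experts update [15], with classes as the experts. Rule (4) and Theorem 4 use the entropy increment argument [16]. The passage from a leave-one-out bound to an expected error bound follows [17]. Acyclic exchange graphs are a standard tool for efficient fractional allocations [18]. The distribution $\Lambda$ is analogous to a stable lottery over committees [19].

## B Proof of Proposition 1

Put $\theta_y=(w_y-a)/(b-a)\in[0,1]$ and $c=a/(b-a)$, so that $w_y=(b-a)(c+\theta_y)$. Since the training losses are finite, $F_y(x)$ and $f_y(x)$ are positive for almost every training pair $(x,y)$. Fix such a pair.

The vector $G$ is proportional to $(1-\theta)F+\rho\theta f$, with products taken entrywise. The definition of $\rho$ says that $c+\langle\theta,F\rangle=\rho(c+\langle\theta,f\rangle)$. The normalizing constant is therefore
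$$1-\langle\theta,F\rangle+\rho\langle\theta,f\rangle=1+c(1-\rho)\le e^{c(1-\rho)}\le\rho^{-c}.$$
By concavity of the logarithm,
$$\log G_y\ge c\log\rho+(1-\theta_y)\log F_y+\theta_y\log(\rho f_y).$$
Multiply by $b-a$ and use $f^q_y/F^q_y=\rho f_y/F_y$. This gives
$$w_y\log\frac{f^q_y}{F^q_y}\ \le\ (b-a)\log\frac{G_y}{F_y}+a\log\frac{f_y}{F_y}.$$
Taking expectations under the training distribution yields (2). ∎

## C Proof of Proposition 2

We use two properties of $\pi(\sigma)$ for a feasible tally $\sigma\ge0$.

**(P1)** For every class $k$, we have $u_k(\pi(\sigma))=\sigma_k$, and $\pi_{jk}(\sigma)=0$ whenever $p_j(k)=0$. Otherwise some mass could be moved to column $0$.

**(P2)** By linear programming duality, there are $\lambda_1,\dots,\lambda_K\ge0$ such that, with $\lambda_0=1$, the matrix $\pi(\sigma)$ maximizes $\sum_{k\ge0}\lambda_ku_k$ over all allocations. In particular, $\pi_{jk}(\sigma)>0$ implies $\lambda_kp_j(k)\ge\lambda_lp_j(l)$ for all $l$.

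Fix $y$ and let $\mu=\max_ip_i(y)$. We may assume $\tau_y>\mu$. Put $\alpha=\pi(\tau-\mu e_y)$. Since $u_y(\alpha)=\tau_y-\mu$, it suffices to prove
$$\pi_{iy}(\tau^{-i})\ge\alpha_{iy}\quad\text{for every }i.\tag{6}$$
Fix $i$, and put $z=v_i$ and $\beta=\pi(\tau^{-i})$. By (P1), for each class $k$,
$$u_k(\beta)-u_k(\alpha)=\mu\,\mathbb 1\{k=y\}-p_i(z)\,\mathbb 1\{k=z\}.\tag{7}$$

Form a directed graph on $\{0,\dots,K\}$ with an arc $k\to l$ for each row $j$ such that $\beta_{jk}<\alpha_{jk}$ and $\beta_{jl}>\alpha_{jl}$. By (P1), $p_j(k)$ and $p_j(l)$ are positive for such an arc. Rows of $\beta-\alpha$ sum to zero, so a column has an outgoing arc exactly when it contains a negative entry of $\beta-\alpha$.

**Step 1: the graph has no directed cycle.** Suppose $k_1\to\dots\to k_r\to k_1$ is a simple cycle, numbered so that $k_1=0$ if $0$ lies on it. For each arc, move a positive amount from its tail to its head within its row. Choose the amounts successively so that $u_{k_2},\dots,u_{k_r}$ do not change.

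The total change is a matrix $d\ne0$ with zero row sums. Each nonzero entry of $d$ has the same strict sign as the corresponding entry of $\beta-\alpha$. Hence $\langle\beta-\alpha,d\rangle>0$, and both $\alpha+\eta d$ and $\beta-\eta d$ are allocations for small $\eta>0$. Only $u_{k_1}(d)$ can be nonzero, and there are three cases.

- If $u_{k_1}(d)>0$, then $\alpha+\eta d$ either has larger $u_0$ or has a surplus that can be moved to column $0$. This contradicts the optimality of $\alpha$.
- If $u_{k_1}(d)<0$, the same argument applies to $\beta-\eta d$.
- If $u_{k_1}(d)=0$, both perturbed allocations remain optimal. Minimality of the norms gives $\langle\alpha,d\rangle\ge0\ge\langle\beta,d\rangle$, contradicting $\langle\beta-\alpha,d\rangle>0$.

**Step 2: proof of (6).** Suppose $\beta_{iy}<\alpha_{iy}$. Then $y$ has an outgoing arc. By Step 1, following arcs leads to a column $l\ne y$ that has an incoming arc and no outgoing arc. For this column, $u_l(\beta)>u_l(\alpha)$. By (7), $l$ is not a class, so $u_0(\beta)>u_0(\alpha)$.

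Let $\lambda$ be the multipliers of $\alpha$. Then (P2) and (7) give
$$0\ \ge\ \sum_{k\ge0}\lambda_k\,[u_k(\beta)-u_k(\alpha)]\ >\ \lambda_y\mu-\lambda_zp_i(z)\ \ge\ \lambda_yp_i(y)-\lambda_zp_i(z)\ \ge\ 0.$$
The last inequality holds because $\alpha_{iy}>0$. This contradiction proves (6). ∎

## D Proofs of the Performance Guarantees

### D.1 Theorem 1

Let $F_j$ be the ensemble after $j$ merges, and put $D_j=L_0-\ell_0(F_j)$. Then $D_0=0$ and $D_j\le L_0$. Every $f\in\mathcal F$ satisfies $\ell_0(f)-\ell_0(F_j)\ge D_j$. At a merge, (2) with $b=\Gamma a$ and $0<a\le1$ gives
$$\varepsilon\le\varepsilon/a<(\Gamma-1)(D_{j+1}-D_j)-D_j.$$
Rearranging,
$$D_{j+1}+\varepsilon>\frac{\Gamma}{\Gamma-1}(D_j+\varepsilon).$$
Since $\Gamma/(\Gamma-1)\ge e^{1/\Gamma}$, after $k$ merges we have $L_0+\varepsilon\ge e^{k/\Gamma}\varepsilon$. This bounds $k$. Closure under reweighting gives $\{f^q:f\in\mathcal F\}=\mathcal F$, so the stopping condition is the stated guarantee. ∎

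### D.2 Theorem 2

For any features $Z$ and $Z'$, apply (2) with $F$ and $f$ equal to the training posteriors given $Z$ and $Z'$. Their merge is a function of $(Z,Z')$, so $\ell_0(G)\ge H_0(Z,Z')$. Hence
$$H_q(Z)-H_q(Z')\le(b-a)[H_0(Z)-H_0(Z,Z')]-a[H_0(Z')-H_0(Z)].\tag{8}$$

Let $D=H_0(Z_1)-H_0(Z_m)$. Some $j\in\{1,\dots,m-1\}$ has $H_0(Z_j)-H_0(Z_{j+1})\le D/(m-1)$. Fix any $\phi\in\Phi$. By (4), also $H_0(Z_j)-H_0(Z_j,\phi)\le D/(m-1)$. Applying (8) to the pairs $(Z_j,\phi)$ and $(Z_m,Z_j)$ gives
$$H_q(Z_j)-H_q(\phi)\le\frac{(b-a)D}{m-1}-a[H_0(\phi)-H_0(Z_j)],$$
$$H_q(Z_m)-H_q(Z_j)\le-a[H_0(Z_j)-H_0(Z_m)].$$
Add these and use $H_0(\phi)\ge H_0(Z_1)$:
$$H_q(Z_m)-H_q(\phi)\le\frac{(b-a)D}{m-1}-aD=a\,\frac{\Gamma-m}{m-1}\,D.$$
Every head on $\phi$ has cross-entropy at least $H_q(\phi)$, so $\inf_\phi H_q(\phi)\le\mathrm{OPT}(q)$. ∎

### D.3 Theorem 3

**(a)** Condition on all $m+1$ pairs. Let $B_i$ be the voting rule for marginal $p_i$ built from the other $m$ pairs. The least-norm solution of (3) is unique, so it commutes with permutations of the rows. With $v_j=h_j(x)$, the rule $B_i$ therefore predicts $y$ with probability at least $\pi_{iy}(\tau^{-i})$.

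Integrate Proposition 2 for class $y$ against $P_y$, and sum over $y$. This gives
$$\sum_i[1-\ell(B_i;p_i)]\ \ge\ \sum_i[1-\ell(h_i;p_i)]-\sum_y\max_ip_i(y).$$
Take expectations and use exchangeability.

**(b)** Let $E(\Lambda,q)=\mathbb E\,\ell(\mathrm{Vote}_q;q)-\ell(h_q;q)$ when the members are drawn independently from $\Lambda$. This is a polynomial in $\Lambda$. By (a), for every $\Lambda$, the average $\sum_q\Lambda(q)E(\Lambda,q)$ is at most the claimed excess.

Map $\Lambda$ to the set of distributions supported on the maximizers of $E(\Lambda,\cdot)$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point. At that point the maximum of $E(\Lambda,\cdot)$ equals its average under $\Lambda$.

**(c)** For a loss in $[0,1]$ and any fixed predictor $f$,
$$|\ell(f;q)-\ell(f;q')|\le\tfrac12\|q-q'\|_1,\tag{9}$$
and the same bound holds for $\mathrm{OPT}$. Apply (b) to a finite $\delta$-net of $\mathcal Q_\Gamma$ in $\ell_1$, with $\delta$-optimal classifiers from $\mathcal F$. Serve each $q$ by its nearest net point. Since $p\le\Gamma q_0$ on the net, the excess is at most $\Gamma/(m+1)+2\delta$. Let $\delta\to0$. On the whole simplex, use $p(y)\le1$ instead. ∎

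### D.4 Theorem 4

The decrements of $H_0(Z_j)$ sum to at most $\log K$. By (4), some $j\in\{0,\dots,m\}$ satisfies $H_0(Z_j)-H_0(Z_j,\phi)\le\log K/(m+1)$ for all $\phi\in\Phi$. Inequality (8) with $Z=Z_j$ and $Z'=(Z_j,\phi)$ bounds the conditional mutual information under $q$:
$$I_q(Y;\phi\mid Z_j)\le b\,[H_0(Z_j)-H_0(Z_j,\phi)]\le\frac{\Gamma\log K}{m+1}.$$
To imitate a model built on $\phi$, draw $\phi'$ from the conditional law of $\phi$ given $Z_j$ under $q$, and apply that model's head to $\phi'$. The Kullback–Leibler divergence between the laws of $(Y,Z_j,\phi)$ and $(Y,Z_j,\phi')$ equals $I_q(Y;\phi\mid Z_j)$. Pinsker's inequality completes the proof. ∎

### D.5 Corollary 1

The tracker uses only $f_0$, so $\hat q_t$ is independent of the draw of the ensemble. For bounded losses, apply the guarantee at $\hat q_t$, then apply (9) to the predictor and to $\mathrm{OPT}$. The extra loss is at most $\|\hat q_t-q_t\|_1$.

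For cross-entropy, the ensemble has the form $F^q$. Since all marginals in $\mathcal Q_\Gamma$ are at least $q_0/\Gamma$, whenever $F_y>0$ we have
$$|\log F_y^{\hat q_t}-\log F_y^{q_t}|\le2\max_k\Big|\log\frac{\hat q_t(k)}{q_t(k)}\Big|\le\frac{2\Gamma\,\|\hat q_t-q_t\|_1}{\min_kq_0(k)}.$$
In both cases, average over $t$ and use (5). ∎

## E Proof of Theorem 5

In each instance the extractors are indexed by a finite set, and $U$ denotes the random set of at most $m$ indices in the ensemble.

### E.1 Parts (a) and (b)

The labels are pairs $(j,c)\in[s]\times\{0,1\}$, and $q_0$ is uniform. Given $(j,c)$, the input is uniform on $\{x\in\{0,1\}^s:x_j=c\}$. The extractors are $\phi_i(x)=x_i$.

Put $M=\Gamma+s-1$. Let $q^i\in\mathcal Q_\Gamma$ give mass $\Gamma/M$ to the block $j=i$ and mass $1/M$ to every other block, split evenly within blocks. Under $q^i$, the input is uniform and independent of $j$, and $c=x_j$. Choose $i$ with $\Pr(i\in U)\le m/s$.

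**Cross-entropy.** The mutual information between the label and $x_U$ is $q^i(j\in U)\log2$. The extractor $\phi_i$ alone gives $(\Gamma/M)\log2$. The expected excess is therefore at least
$$\Big(\Gamma-m-\frac{(\Gamma-1)m}{s}\Big)\frac{\log2}{M}.$$
This is positive when $m<\Gamma$ and $s$ is large.

**0-1 loss.** Take $s=2m$. The Bayes accuracy under $q^i$ is $\Gamma/M$, and $\phi_i$ attains it. If $i\notin U$, the accuracy is at most $\max\{1,\Gamma/2\}/M=\Gamma/(2M)$. This happens with probability at least $1/2$, so the expected excess is at least $\Gamma/(4M)$. ∎

### E.2 Part (c)

Let $d=K-2$, $L=\lceil(2md)^{1/(d-1)}\rceil$ and $r=2^{1/L}$. Since $(L+1)^d/(dL+1)\ge2m$, there is a set $J$ of $2m$ vectors in $\{0,\dots,L\}^d$ with the same coordinate sum.

The labels are $1,\dots,d,+,-$. The inputs are pairs $(j,s)\in J\times\{+,-\}$. The training probability of input $(j,s)$ together with label $y$ is proportional to
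$$r^{-j_y}\ \text{ if }y\in[d],\qquad r\ \text{ if }y=s,\qquad 0\ \text{ if }y=-s.$$
For $i\in J$, the extractor $\phi_i$ reveals $j$, and reveals $s$ only when $j=i$. Obtain $q^i\in\mathcal Q_2$ by multiplying the mass of each label $y\in[d]$ by $r^{i_y}$ and normalizing.

Under $q^i$, the unnormalized joint weights are $r^{i_y-j_y}$, $r$ and $0$. There are $4m$ inputs and each weight is at most $2$, so the total is at most $8mK$.

If $j\ne i$, some $y\in[d]$ has $i_y>j_y$ and hence weight at least $r$. An optimal prediction then does not need $s$. Thus $\phi_i$ attains the Bayes error under $q^i$.

If $i\notin U$, the ensemble cannot distinguish $(i,+)$ from $(i,-)$. On these two inputs it collects weight at most $\max\{2,r\}=2$, whereas the Bayes rule collects $2r$. Some $i$ is missing with probability at least $1/2$, so
$$\mathrm{Price}_m\ge\frac{r-1}{8mK}\ge\frac{\log2}{8mKL}\ge c_K\,m^{-1-1/(K-3)}.\qquad∎$$

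### E.3 Part (d)

**The instance.** Put $N=2m$ and $\delta^2=\min\{1,\Gamma\log K/(4m)\}$, so that $\delta^2\ge\Gamma/m$. For $i\in[N]$ and $y\in[K]$, draw independent variables $\xi_i(y)$ equal to $+1$ or $-1$ with probability $1/(2\Gamma)$ each, and to $0$ otherwise. Let $q_0$ be uniform and
$$P_y(x)=2^{-N}\prod_k(1+\delta\,\xi_k(y)\,x_k),\qquad x\in\{\pm1\}^N.$$
The extractors are $\phi_i(x)=x_i$. A prediction is a pair $(j,s)\in[N]\times\{\pm1\}$. Its reward is $\mathbb 1\{\xi_j(y)=s\}$, and its loss is one minus its reward.

Let $v_i(y)=\Gamma$ if $\xi_i(y)\ne0$, and $v_i(y)=1$ otherwise. Put $W_i=\frac1K\sum_yv_i(y)$ and $q^i=v_i/(KW_i)$. Then $q^i\in\mathcal Q_\Gamma$ and $\mathbb E W_i\le2$.

**Rewards.** Define
$$R_i^+(j,s;x)=\frac1K\sum_yv_i(y)\,\mathbb 1\{\xi_j(y)=s\}\prod_k(1+\delta\,\xi_k(y)\,x_k),$$
and define $R_i^-$ by omitting the factor $k=i$. Write $\mathbb E_x$ for the uniform average over $x$. Under $q^i$, a rule $h$ has expected reward $\mathbb E_xR_i^+(h(x);x)/W_i$. If $h$ ignores $x_i$, then $R_i^+$ can be replaced by $R_i^-$.

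For $j=i$, the means of $R_i^+$ and $R_i^-$ over $\xi$ are $(1+\delta sx_i)/2$ and $1/2$. For $j\ne i$, both means are at most $2/\Gamma\le1/2$.

**Fluctuations.** Each $R_i^\pm(j,s;x)$ averages $K$ independent terms. Each term has second moment at most $3\Gamma(1+\delta^2/\Gamma)^N\le3\Gamma\sqrt K$. Let
$$d_i^\pm=\mathbb E_x\max_{j,s}\big|R_i^\pm(j,s;x)-\mathbb E_\xi R_i^\pm(j,s;x)\big|.$$
Bounding the maximum of $4m$ terms by their Euclidean norm gives
$$\mathbb E_\xi\,d_i^\pm\le\big(12m\Gamma/\sqrt K\big)^{1/2}\le\delta/72.$$
By Markov's inequality, each of the following bounds fails with probability at most $1/3$:
$$\sum_i(2d_i^++d_i^-)\le N\delta/8,\qquad\sum_iW_i\le6N.$$
Fix $\xi$ for which both hold.

**Conclusion.** Multiply rewards under $q^i$ by $W_i$. The model $x\mapsto(i,x_i)$ earns at least $(1+\delta)/2-d_i^+$. Any rule earns at most $(1+\delta)/2+d_i^+$, and any rule that ignores $x_i$ earns at most $1/2+d_i^-$. Every ensemble ignores at least $N/2$ coordinates, so
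$$\sum_iW_i\,\big[\mathbb E\,\ell(A_{q^i};q^i)-\mathrm{OPT}(q^i)\big]\ \ge\ \frac N2\cdot\frac\delta2-\frac{N\delta}8=\frac{N\delta}8.$$
Since $\sum_iW_i\le6N$, some $i$ has excess at least $\delta/48$. ∎
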